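\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\hl}[1]{\textnormal{\textbf{#1}}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{eg}[thm]{Example}

\begin{document}

\title{Separated consensus and the Condorcet principle in distance rationalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A distance rationalized voting rule returns the outcome of the nearest consensual election. Working on the vote simplex, Hadjibeyli and Wilson proposed that the consensus sets of the various outcomes should be convex and separated from one another. This disqualifies the Condorcet consensus. It leaves open whether Condorcet's principle can be recovered from some other consensus by a good choice of distance.

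We study this question for $\ell^1$-votewise (Wasserstein) distances built from an arbitrary finite quasimetric on rankings, and for separated consensus sets that are polytopes or, more generally, locally nonconical convex sets.

With four or more candidates, no such rule for choosing a winner is Condorcet consistent: on an open set of elections the Condorcet winner loses or is tied. With three candidates the same holds for neutral metrics and neutral consensuses, but fails for quasimetrics. Among rules that choose a ranking and depend only on pairwise margins, the Condorcet consistent rules of this form are exactly the weighted Kemeny rules. The only neutral one is Kemeny's rule.
\end{abstract}

\maketitle

\section{Introduction}

We ask when a voting rule can satisfy Condorcet's principle without having that principle built into its notion of consensus.

Distance rationalization describes a rule by a set of elections whose outcome is undisputed, together with a distance that extends the outcome to all other elections. If both ingredients are unrestricted, almost every rule has such a description \cite{CaNi,LeNi}. Elkind, Faliszewski and Slinko \cite{EFS} therefore restricted the distance. Their \emph{votewise} distances are assembled from the changes made to individual votes, and in the $\ell^1$ case these changes are added up. The rules of Borda, Kemeny and Dodgson all use $\ell^1$-votewise distances.

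Hadjibeyli and Wilson \cite{HaWi} showed that on the vote simplex these become Wasserstein distances, so that a rule is a Voronoi diagram whose sites are the consensus sets. Their study of ties led them to restrict the consensus too. They recommended, among other things, that the sites be convex and separated, and proposed searching the resulting class for good rules. They noted that separation excludes the Condorcet consensus, whose sites all approach the centre of the simplex, and that this might be contentious.

Excluding the Condorcet \emph{consensus} need not exclude Condorcet consistent \emph{rules}. Kemeny's ranking rule starts from unanimity alone, and its distance produces the majority ranking whenever there is one. Since the sites and the metric can be chosen in a great many ways, one might expect many such examples, both for winners and for rankings. We show that, under a mild regularity condition on the sites, the possibilities are very limited.

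The closest earlier results are of two kinds. Young and Levenglick \cite{YoLe} proved that no consistent rule for choosing a winner obeys Condorcet's principle (see also \cite{BDP}). They also characterized Kemeny's rule by neutrality, consistency and a Condorcet condition. Consistency makes the whole winning region of each outcome convex. We reach parallel conclusions for rules whose winning regions need not be convex, so their separating hyperplane method is unavailable. Second, it is shown in \cite{EFS} that the single transferable vote has no votewise rationalization, under natural conditions on the distance, with respect to the standard consensuses. That result concerns one rule and a fixed list of consensuses. Here the rule, the distance and the consensus all vary.

\subsection{Outline of paper and our contribution}

Section~\ref{s:defs} fixes the setting. Rules are defined on the simplex, and the distance is $\ell^1$-votewise over a finite quasimetric. The consensus is \emph{admissible}, meaning that its sites are disjoint compact convex sets that are locally nonconical. Every polytope has this last property.

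Section~\ref{s:tight} develops our method. We follow the individual vote changes used in a cheapest transport to a site. Condorcet consistency forces different outcomes to share these changes. Near an election split evenly between two opposite rankings, separation and transitivity then leave very little freedom.

Section~\ref{s:choice} proves an impossibility theorem (Theorem~\ref{thm:choice}). With at least four candidates, every rule in our setting that chooses a winner fails to elect the Condorcet winner uniquely on an open set. Neither neutrality nor symmetry of the distance is assumed. With three candidates the conclusion holds for neutral metrics and neutral consensuses, and Example~\ref{eg:three} shows that it fails for quasimetrics. Thus, for every $m\geq3$, no neutral $\ell^1$-votewise metric and polytopal consensus meeting the recommendations of \cite{HaWi} give a Condorcet consistent choice of winner.

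Section~\ref{s:welfare} proves a characterization (Theorem~\ref{thm:welfare}). A margin-based, Condorcet consistent ranking rule belongs to our setting if and only if it is a weighted Kemeny rule. Section~\ref{s:future} lists the cases that remain open.

\section{Basic definitions}\label{s:defs}

\begin{defn}
Fix a set $C$ of $m\geq3$ candidates, and let $L(C)$ be the set of rankings of $C$, written from best to worst. The \hl{vote simplex} $\Delta\subset\reals^{L(C)}$ consists of the probability distributions on $L(C)$. Its rational points represent elections. We write $e_t$ for its vertices, $u$ for its centre and $H$ for its affine hull. Openness and interior are relative to $H$.

The \hl{margin} of $a$ over $b$ is the linear function
$$
\mu_{ab}(x)=\frac12\Big(\sum_{t:\,a\succ_t b}x_t-\sum_{t:\,b\succ_t a}x_t\Big).
$$
We let $Z$ be the set of points of $\Delta$ at which all margins vanish.
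\end{defn}

\begin{defn}
The \hl{outcomes} of a \hl{social choice rule} are the candidates, and those of a \hl{social welfare rule} are the rankings. A candidate $a$ \hl{requires} the pairs $(a,b)$ with $b\neq a$. A ranking $r$ requires the pairs $(a,b)$ with $a\succ_r b$.

An outcome is the \hl{Condorcet outcome} at $x$ if $\mu_{ab}(x)>0$ for every pair it requires. It is a \hl{weak Condorcet outcome} if these margins are nonnegative. For candidates we also say (weak) Condorcet winner.
\end{defn}

\subsection{Consensus}

The distance to a set depends only on its closure, so we take consensus sets to be closed.

\begin{defn}
A \hl{consensus} $K$ assigns a nonempty compact set $K_r\subseteq\Delta$ to each outcome $r$. It is \hl{separated} if these sets are pairwise disjoint.

A convex set $Q$ is \hl{locally nonconical} \cite{ASW} if, whenever $y_n\to y$ in $Q$ and $y'\in Q$, we have $y_n+(y'-y)/2\in Q$ for all large $n$.

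A consensus is \hl{admissible} if it is separated and each $K_r$ is convex and locally nonconical.
\end{defn}

\begin{eg}
Half-spaces, strictly convex sets and their finite intersections are locally nonconical \cite[Section 3]{ASW}. Hence any family of disjoint nonempty polytopes in $\Delta$ is admissible. Examples are strong unanimity $\mathbf S$, where $\mathbf S_r=\{e_r\}$, and weak unanimity $\mathbf W$, where $\mathbf W_a$ is the face on which everyone ranks $a$ first. So are the majority and Condorcet consensuses with any fixed quota above one half.
\end{eg}

\subsection{Distances}

Throughout, $d$ is a finite \hl{quasimetric} on $L(C)$. That is, $d(t,t)=0$, $0<d(t,t')<\infty$ for $t\neq t'$, and the triangle inequality holds. It is a \hl{metric} if it is also symmetric. A distance, consensus or rule is \hl{neutral} if it is compatible with every renaming of the candidates.

\begin{defn}
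For $t\neq t'$, the \hl{move} $t\to t'$ is the vector $h=e_{t'}-e_t$. It \hl{starts} at $t$, \hl{ends} at $t'$ and has \hl{cost} $|h|=d(t,t')$. Each $\mu_{ab}(h)$ is $0$ or $\pm1$. If $\mu_{ab}(h)=1$ we say that $a$ \hl{passes} $b$ in $h$, and that $h$ \hl{reverses} the pair $\{a,b\}$. A move is \hl{against} an outcome if $b$ passes $a$ for some pair $(a,b)$ that the outcome requires.

A \hl{flow} from $z\in H$ to $y\in H$ is a family $\xi=(\xi_h)$ of nonnegative numbers with $y=z+\sum_h\xi_hh$. Its cost is $\sum_h\xi_h|h|$. We write $N(y-z)$ for the least cost of such a flow.
\end{defn}

\begin{remark}
For $x,y\in\Delta$, the number $N(y-x)$ is the Wasserstein distance $\min_A\sum A_{tt'}d(t,t')$, where $A$ ranges over the couplings of $x$ and $y$. Indeed, the off-diagonal part of a coupling is a flow. Conversely, a flow splits into cycles, which can be discarded, and paths from surplus to deficit, which can be shortcut. This is the form taken by the $\ell^1$-votewise distance $d^1$ on the simplex \cite{HaWi}.

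A swap of adjacent candidates changes just one margin. Hence the $\binom m2$ margins can be varied independently near any interior point.
\end{remark}

\subsection{Combining consensus and distance}

\begin{defn}
The \hl{score} of an outcome $r$ at $z\in H$ is $f_r(z)=\min_{y\in K_r}N(y-z)$. The rule $\R(K,d^1)$ selects at $x\in\Delta$ the outcomes of least score. We put $D_{rq}=f_r-f_q$.
\end{defn}

Each $f_r$ is continuous, and it is convex when $K_r$ is. Adding a move to a flow shows that
\begin{equation}\label{eq:lip}
f_r(z+\varepsilon h)\geq f_r(z)-\varepsilon|h|\qquad(\varepsilon\geq0).
\end{equation}

\begin{defn}
Say that a rule \hl{fails} at $x\in\Delta$ if there is a Condorcet outcome at $x$ and it is not the only outcome selected. The rule is \hl{Condorcet consistent} if it fails at no rational point. It is \hl{generically Condorcet consistent} if the set where it fails has empty interior.
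\end{defn}

The second condition is weaker than the first. We use it through two consequences.

\begin{prop}\label{prop:cond}
Let $\R(K,d^1)$ be generically Condorcet consistent, and let $r\neq q$ be outcomes.
\begin{itemize}
\item[(C1)] If $r$ is a weak Condorcet outcome at $x\in\Delta$, then $f_r(x)\leq f_q(x)$.
\item[(C2)] There is no nonempty open subset of $\Delta$ on which $r$ is the Condorcet outcome and $f_q\leq f_r$.
\end{itemize}
\end{prop}

\begin{proof}
(C2) is immediate. For (C1), the interior points with Condorcet outcome $r$ form an open set whose closure contains $x$. By (C2), $f_r<f_q$ on a dense subset of it.
\end{proof}

\begin{remark}\label{rem:verify}
In examples we compute scores as follows. Suppose $\varphi\geq0$ is continuous on $\Delta$, vanishes exactly on $K_r$, and satisfies $\varphi(x)-\varphi(y)\leq N(y-x)$. Then $\varphi\leq f_r$. Suppose also that wherever $\varphi(y)>0$, there are a move $h$ and $\varepsilon>0$ with $y+\varepsilon h\in\Delta$ and $\varphi(y+\varepsilon h)=\varphi(y)-\varepsilon|h|$. Then the minimum of $\varphi$ on the compact set $\{y\in\Delta:N(y-x)\leq\varphi(x)-\varphi(y)\}$ must be zero, so $\varphi=f_r$.
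\end{remark}

\section{Tight moves}\label{s:tight}

In this section $K$ is admissible and $\R(K,d^1)$ is generically Condorcet consistent. The outcomes may be candidates or rankings.

\begin{defn}
A move $h$ is \hl{tight} for $r$ at $z$ if $\xi_h>0$ in some cheapest flow $\xi$ from $z$ to $K_r$.
\end{defn}

\begin{prop}\label{prop:joint}
Moves $h_1,\dots,h_k$ are all tight for $r$ at $z$ if and only if
$$
f_r\Big(z+\varepsilon\sum_i h_i\Big)=f_r(z)-\varepsilon\sum_i|h_i|
$$
for some $\varepsilon>0$. In that case the equality holds for all small $\varepsilon>0$.
\end{prop}

\begin{proof}
Since $K_r$ is convex, an average of cheapest flows is a cheapest flow. So if all the $h_i$ are tight, one cheapest flow uses them all. Removing a small amount $\varepsilon$ of each gives ``$\leq$'', and \eqref{eq:lip} gives ``$\geq$''. Conversely, given the equality, add $\varepsilon$ of each $h_i$ to a cheapest flow from $z+\varepsilon\sum h_i$. The result is a cheapest flow from $z$.
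\end{proof}

The next result is the only place where the sites need to be locally nonconical. The shifting device in its proof is the one used in \cite[Theorem 3]{ASW}.

\begin{prop}\label{prop:persist}
Let $h$ be tight for $r$ at $z$. Then $h$ is tight for $r$ throughout a convex neighbourhood $U$ of $z$, and $f_r(z'+\lambda h)=f_r(z')-\lambda|h|$ whenever $z'$ and $z'+\lambda h$ lie in $U$.
\end{prop}

\begin{proof}
Let $\xi^*$ be a cheapest flow from $z$ to $K_r$ with $\xi^*_h>0$, ending at $y^*$. Put $\eta=\xi^*_h/3$. We claim that every point near $z$ has a cheapest flow using at least $\eta$ of $h$.

Otherwise take counterexamples $z_n\to z$, with cheapest flows $\xi^n$ ending at $y_n$. These flows are bounded, because all costs are positive. Passing to a subsequence, $\xi^n\to\xi$ and $y_n\to y$, where $\xi$ is a cheapest flow from $z$ to $K_r$. Consider $\xi^n+(\xi^*-\xi)/2$. Its coordinates outside the support of $\xi$ are nonnegative, and the others have positive limits. So for large $n$ it is a flow from $z_n$ to $y_n+(y^*-y)/2\in K_r$. It has the same cost as $\xi^n$, and its $h$-coordinate eventually exceeds $\eta$. This proves the claim.

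The formula now holds for $0\leq\lambda\leq\eta$, and subdividing the segment gives it in general.
\end{proof}

Together with \eqref{eq:lip}, this has two consequences that we use constantly. If $h$ is tight for $r$ at $z$, then near $z$ the function $D_{rq}$ is \emph{nonincreasing along $h$}. If $h$ is also tight for $q$ at $z$, then near $z$ it is \emph{constant along $h$}. In arguments ``near $z$'', every displacement will be bounded by a constant times the distance of the starting point from $z$. We therefore never leave the neighbourhood where these statements hold.

\begin{prop}\label{prop:transfer}
Let $r,q$ be weak Condorcet outcomes at an interior point $z$, and let $h_1,\dots,h_k$ be tight for $r$ at $z$. If $q$ is a weak Condorcet outcome at $z+\varepsilon\sum h_i$ for all small $\varepsilon>0$, then each $h_i$ is tight for $q$ at $z$.
\end{prop}

\begin{proof}
By (C1), $f_q=f_r$ at $z$ and $f_q\leq f_r$ at $z+\varepsilon\sum h_i$. Apply \eqref{eq:lip} and Proposition~\ref{prop:joint}.
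\end{proof}

Call outcomes $r,q$ \hl{neighbours across $(a,b)$} in either of two cases. In the first, $r=a$ and $q=b$. In the second, $r$ is a ranking with $a$ immediately above $b$, and $q$ is obtained by swapping them.

\begin{prop}\label{prop:wall}
Let $r,q$ be neighbours across $(a,b)$, both weak Condorcet outcomes at an interior point $z$. If $h$ is tight for $r$ at $z$, then $b$ does not pass $a$ in $h$.
\end{prop}

\begin{proof}
For rankings put $t=r$ and $t'=q$. For candidates let $t,t'$ begin with $ab$ and $ba$ respectively, and agree otherwise. Let $z'=(1-\theta)z+\theta(e_t+e_{t'})/2$, with $\theta>0$ so small that $h$ is tight for $r$ at $z'$.

At $z'$ we have $\mu_{ab}=0$, and all other pairs required by $r$ or $q$ have positive margin. So near $z'$ we have $D_{rq}=0$ where $\mu_{ab}=0$, and $q$ is the Condorcet outcome where $\mu_{ba}>0$. If $b$ passes $a$, each point of the second kind is reached from one of the first kind along $h$. Hence $D_{rq}\leq0$ there, contrary to (C2).
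\end{proof}

We now bring in separation. Fix a ranking $\tau$ and let $\bar\tau$ be its reverse.

\begin{prop}\label{prop:polar}
There are an interior point $x\in Z$ and, for each outcome $r$, a set $T_r$ of moves such that
\begin{itemize}
\item[(i)] every move in $T_r$ starts at $\tau$ or $\bar\tau$ and is tight for $r$ at $x$;
\item[(ii)] for every outcome $q\neq r$, some move in $T_r$ is against $q$.
\end{itemize}
\end{prop}

\begin{proof}
Let $x_0=(e_\tau+e_{\bar\tau})/2\in Z$. Take an optimal coupling of $x_0$ with a nearest point $y\in K_r$, and let $T_r$ consist of the moves it uses. They start at $\tau$ or $\bar\tau$ and are tight for $r$ at $x_0$. By Proposition~\ref{prop:persist} they are tight at $x=(1-\theta)x_0+\theta u$, for a small $\theta>0$ that serves for all $r$.

If no move in $T_r$ is against $q$, then $q$ is a weak Condorcet outcome at $y$. By (C1), $f_q(y)\leq f_r(y)=0$. Thus $y\in K_q\cap K_r$, and so $q=r$.
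\end{proof}

\section{Social choice rules}\label{s:choice}

\begin{thm}\label{thm:choice}
Let $K$ be an admissible consensus whose outcomes are the candidates, and let $d$ be a finite quasimetric on $L(C)$. Suppose that either
\begin{itemize}
\item[(a)] $m\geq4$, or
\item[(b)] $m=3$, $K$ is neutral and $d$ is a neutral metric.
\end{itemize}
Then there is a nonempty open subset of $\Delta$ on which a Condorcet winner exists and is not the unique winner of $\R(K,d^1)$.
\end{thm}

If the Condorcet winner loses at one point of this set, then by continuity it loses on an open set. Otherwise the rule is tied throughout the set, so it has a large boundary in the sense of \cite{HaWi}. Either way, a positive limiting fraction of anonymous profiles is affected.

Until the theorem is proved, we suppose for a contradiction that $\R(K,d^1)$ is generically Condorcet consistent.

\subsection{Junctions}

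\begin{defn}
For $A\subseteq C$, an \hl{$A$-junction} is an interior point at which the members of $A$ have margin zero against one another and positive margin against everyone else. A move is \hl{active} there if it is tight for some member of $A$. A move \hl{demotes $b$ in $A$} if $b\in A$ and some member of $A$ passes $b$.
\end{defn}

Near an $A$-junction, the margins within $A$ decide who is a Condorcet winner, weak or strict. Propositions~\ref{prop:transfer} and~\ref{prop:wall} therefore give the following.
\begin{equation}\label{eq:active}
\text{An active move is tight for $a\in A$ exactly when it does not demote $a$ in $A$.}
\end{equation}
The \hl{pattern} of a move on $A$ is the formal sum of the symbols $[ab]$ over those $a,b\in A$ for which $a$ passes $b$.

\begin{prop}\label{prop:triple}
Let $h,k$ be active at an $A$-junction $z$, where $|A|=3$. Suppose that each demotes exactly one candidate in $A$, and that these candidates differ. Then each reverses exactly one pair in $A$, and these pairs differ.
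\end{prop}

\begin{proof}
Let $A=\{a,b,c\}$, where $h$ demotes $b$ and $k$ demotes $a$. By \eqref{eq:active}, $h$ is tight for $a,c$ and $k$ is tight for $b,c$. So near $z$, $D_{ac}$ is constant along $h$ and $D_{bc}$ is constant along $k$.

The pattern of $h$ is $[ab]$, $[cb]$ or $[ab]+[cb]$. That of $k$ is $[ba]$, $[ca]$ or $[ba]+[ca]$. Up to exchanging $(a,h)$ with $(b,k)$, there are three cases to exclude.

\emph{Case 1: $a$ passes $b$ in $h$, and $k$ has pattern $[ba]$.} Both moves are tight for $c$, and $a$ is a weak Condorcet winner at $z+\varepsilon(h+k)$. By Proposition~\ref{prop:transfer}, $k$ is tight for $a$. This contradicts \eqref{eq:active}.

In the other two cases $h$ has pattern $[ab]+[cb]$. Then near $z$,
\begin{equation}\label{eq:plane}
D_{ac}=0\quad\text{wherever }\mu_{ac}=0,
\end{equation}
because moving along $h$ from such a point makes both $a$ and $c$ weak Condorcet winners.

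\emph{Case 2: $k$ has pattern $[ca]$.} Let $w$ be any point near $z$ with $\mu_{ab},\mu_{ac},\mu_{bc}>0$. Move along $-h$ to the point $w_1$ with $\mu_{ab}=0$, and then along $k$ to the point $w_2$ with $\mu_{ac}=0$. Both $a$ and $b$ are weak Condorcet winners at $w_1$ and $w_2$. Hence
$$
D_{ac}(w)=D_{ac}(w_1)=D_{bc}(w_1)=D_{bc}(w_2)=D_{ac}(w_2)=0.
$$
Since $a$ is the Condorcet winner at every such $w$, this contradicts (C2).

\emph{Case 3: $k$ has pattern $[ba]+[ca]$.} As in \eqref{eq:plane}, $D_{bc}=0$ wherever $\mu_{bc}=0$. Let $w$ be any point near $z$ with $\mu_{bc}>0$ and $0<\mu_{ba}<\mu_{ca}$. Moving from $w$ along $h$, we reach a point with $\mu_{bc}=0$, where $D_{bc}=0$. Moving from $w$ along $-h$, we reach a point $w_1$ with $\mu_{ba}=\mu_{ca}$. From $w_1$ move along $-k$ to the point $w_2$ with $\mu_{ba}=\mu_{ca}=0$. There $\mu_{bc}>0$, so $a$ and $b$ are weak Condorcet winners, and
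$$
D_{bc}(w_1)=D_{bc}(w_2)=D_{ac}(w_2)=0.
$$
Thus $D_{bc}$ vanishes at both ends of a segment through $w$ parallel to $h$. It is monotone along $h$, which is tight for $c$, so $D_{bc}(w)=0$. Since $b$ is the Condorcet winner at every such $w$, this contradicts (C2).
\end{proof}

\subsection{Four or more candidates}

\begin{proof}[Proof of Theorem~\ref{thm:choice}(a)]
Name the candidates so that $\tau=12\cdots m$, and take $x$ and the sets $T_a$ from Proposition~\ref{prop:polar}. The point $x$ is a $C$-junction, so nobody passes $a$ in a move of $T_a$.

For any nonempty $A\subseteq C$, mixing $x$ with a little of the uniform distribution on the rankings that put $A$ on top gives an $A$-junction close to $x$. By Proposition~\ref{prop:persist}, every move in $T_a$ with $a\in A$ is active there. We apply Proposition~\ref{prop:triple} at these junctions.

\smallskip
\emph{Step 1: consecutive candidates pass each other.} For $1\leq j<m$, choose $h_j\in T_{j+1}$ in which someone passes $j$. Likewise choose $k_j\in T_j$ in which someone passes $j+1$.

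If $h_j$ starts at $\tau$, then some $i\geq j+1$ passes $j$. Since nobody passes $j+1$, it follows that $j+1$ passes $j$.

We claim that every $h_j$ starts at $\tau$. Otherwise let $j$ be least such that $h_j$ starts at $\bar\tau$. Let $i$ be the member of $\{1,\dots,j\}$ that ends highest under $h_j$. Since $j$ is passed, $i<j$, and $i$ passes $i+1$. Put $A=\{i,i+1,j+1\}$.
\begin{itemize}
\item In $h_j$ nobody passes $j+1$, and $i$ starts last in $A$. So $h_j$ demotes only $i+1$ in $A$.
\item The move $h_i$ starts at $\tau$. Nobody passes $i+1$ in it, and $j+1$ starts last in $A$. So $h_i$ demotes only $i$ in $A$.
\end{itemize}
Both moves reverse $\{i,i+1\}$, contrary to Proposition~\ref{prop:triple}. This proves the claim. Symmetrically, every $k_j$ starts at $\bar\tau$, and $j$ passes $j+1$ in it.

\smallskip
\emph{Step 2: four moves are almost determined on $\{1,2,3,4\}$.} Put
$$
\gamma=h_1\in T_2,\qquad \beta=k_2\in T_2,\qquad \alpha=h_2\in T_3,\qquad \delta=k_3\in T_3.
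$$
From now on we restrict rankings to $\{1,2,3,4\}$. What we know is symmetric under $i\mapsto5-i$, $\alpha\leftrightarrow\beta$, $\gamma\leftrightarrow\delta$.

In $\{1,2,3\}$, the move $\gamma$ demotes only $1$ and $\beta$ demotes only $3$. By Proposition~\ref{prop:triple} they act there as $123\to213$ and $321\to231$. The move $\alpha$ cannot act as $123\to132$, which demotes only $2$ and reverses the same pair as $\beta$. So $3$ passes both $1$ and $2$ in $\alpha$. The move $\delta$ cannot act as $321\to312$, which demotes only $2$ and reverses the same pair as $\gamma$. So $\delta$ leaves $321$ unchanged.

By symmetry, on $\{2,3,4\}$ the move $\delta$ acts as $432\to342$, the move $\alpha$ acts as $234\to324$, and $\gamma$ leaves $234$ unchanged. Hence $\gamma$ ends at $2134$, $\delta$ ends at $3421$, and $\alpha$ ends at $3124$, $3214$ or $3241$.

In the last case $\alpha$ would demote only $1$ in $\{1,3,4\}$ while reversing two pairs, and $\delta$ demotes only $4$ there. Proposition~\ref{prop:triple} excludes this. The move $\beta$ is treated symmetrically.

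Fix a $\{1,2,3,4\}$-junction $z$ close to $x$. By \eqref{eq:active} we have the following at $z$.
$$
\begin{array}{c|l|l}
\text{move}&\text{pattern}&\text{tight for}\\ \hline
\gamma&[21]&2,3,4\\
\delta&[34]&1,2,3\\
\alpha&[31]+[32]\ \text{ or }\ [31]+[32]+[21]&3,4\\
\beta&[23]+[24]\ \text{ or }\ [23]+[24]+[34]&1,2
\end{array}
$$
Let $\alpha'$ be whichever of $\alpha$ and $\alpha-\gamma$ has $\mu_{21}=0$. Let $\beta'$ be whichever of $\beta$ and $\beta-\delta$ has $\mu_{34}=0$.

\smallskip
\emph{Step 3: candidates $2$ and $3$ tie on an open set.} We work near $z$. The function $D_{12}$ is constant along $\beta$ and $\delta$, and hence along $\beta'$. Therefore
$$
D_{12}=0\quad\text{wherever }\mu_{12}=0,\ \mu_{13}\geq0,\ \mu_{14}\geq0,
$$
because moving along $\beta'$ from such a point makes both $1$ and $2$ weak Condorcet winners.

Next take a point with $\mu_{13}=0$, $\mu_{14}\geq0$ and $\mu_{32}\geq0$. The function $D_{23}$ is constant along $\gamma$ and $\delta$, and using these directions we can arrange that $\mu_{12}=\mu_{34}=0$. Then $f_2=f_1$ by the last display, and $f_1=f_3$ because $1$ and $3$ are weak Condorcet winners. This proves the first of the following statements, and the second follows by symmetry.
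\begin{align}
D_{23}&=0\quad\text{wherever }\mu_{13}=0,\ \mu_{14}\geq0,\ \mu_{32}\geq0;\label{eq:X}\\
D_{23}&=0\quad\text{wherever }\mu_{24}=0,\ \mu_{41}\geq0,\ \mu_{23}\geq0.\label{eq:Y}
\end{align}

For small $\varepsilon>0$, choose $w$ near $z$ with $\mu_{21}=\mu_{32}=\varepsilon$ and the other four margins within $\{1,2,3,4\}$ equal to zero. Both $w$ and $w+\varepsilon\beta$ satisfy the conditions in \eqref{eq:X}. Since $\beta$ is tight for $2$, this gives
$$
f_3(w+\varepsilon\beta)=f_3(w)-\varepsilon|\beta|.
$$
The moves $\alpha$ and $\gamma$ are tight for $3$, so $f_3$ has constant slope along $\alpha'$ near $z$. Hence the last equation remains true with $w$ replaced by $w'=w-2\varepsilon\alpha'$. By Proposition~\ref{prop:joint}, $\beta$ is tight for $3$ at $w'$. It is also tight for $2$ there, so $D_{23}$ is constant along $\beta$ near $w'$.

At $w'$ we have $\mu_{21}=\mu_{23}=\varepsilon$ and $\mu_{24}=\mu_{41}=0$. Consider the open set of points near $w'$ with $\mu_{24}>0$ and $\mu_{41}>0$. From each of them, moving along $-\beta$ leads to a point satisfying the conditions in \eqref{eq:Y}. So $f_2=f_3$ on this open set. But $2$ is the Condorcet winner throughout it, which contradicts (C2).
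\end{proof}

\subsection{Three candidates}

\begin{proof}[Proof of Theorem~\ref{thm:choice}(b)]
Let $C=\{a,b,c\}$, and let $\sigma$ exchange $b$ and $c$. By (C1) the three scores agree on $Z$. Their common value $F$ is positive, by separation. It is convex and invariant under renaming, so it is least at $u$.

Let $J\subset Z$ be the segment from $u$ to $x_0=(e_{bac}+e_{cab})/2$, with $x_0$ removed. Each point of $J$ is a $C$-junction fixed by $\sigma$. So the moves tight for $a$ there come in pairs $\{h,\sigma h\}$, and nobody passes $a$ in them.

If $a$ also passes nobody, then $\sigma h=-h$, which Proposition~\ref{prop:joint} forbids. The pairs containing $bac\to acb$ or $bca\to cab$ are forbidden by Proposition~\ref{prop:triple}. The remaining pairs are represented by
$$
bac\to abc,\qquad bca\to bac,\qquad bca\to abc,\qquad bca\to acb.
$$
Let $P\subseteq J$ be the set where one of the first two is tight for $a$. Let $S$ and $V$ be the corresponding sets for the third and fourth. These sets are open in $J$ by Proposition~\ref{prop:persist}, and they cover $J$ because $F>0$. We show that $V$ and $P\cup S$ are nonempty and disjoint, contradicting the connectedness of $J$.

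We use an exchange principle that follows from \eqref{eq:lip} and Proposition~\ref{prop:joint}. If $h_1,h_2$ are tight for $a$ and $h_1+h_2=h_3+h_4$, then $|h_3|+|h_4|\geq|h_1|+|h_2|$, with equality exactly when $h_3,h_4$ are tight for $a$.

\emph{$P$ is nonempty.} Some move starting at $bac$ or $cab$ is tight for $a$ at $x_0$, and so at nearby points of $J$. By the list above, $g=(bac\to abc)$ and $\sigma g$ are tight at these points. Their sum equals that of the forbidden pair containing $bac\to acb$. Hence
\begin{equation}\label{eq:kappa}
\kappa:=d(bac,acb)>|g|.
\end{equation}
Since $d$ is symmetric and neutral, $\kappa$ is also the cost of lifting the last candidate to the top.

\emph{The centre lies in $V\setminus S$.} If $u\in P$, some active move at $u$ has pattern $[ab]$. By neutrality another has pattern $[ba]$, contrary to Proposition~\ref{prop:triple}.

If $u\in S$, then by neutrality $h=(cab\to bca)$ is tight for $b$ at $u$. At $y=u+\varepsilon(g+h)$ we have $\mu_{ab}=\mu_{ac}=0$ and $\mu_{bc}=\varepsilon$, so $f_b(y)=f_a(y)$. Also $f_a$ is convex and $\sigma$-invariant, and $(y+\sigma y)/2\in Z$, so $f_a(y)\geq F(u)$. For small $\varepsilon$, applying \eqref{eq:lip} to the move $-g$ gives
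$$
F(u)+\varepsilon|g|\geq f_b(u+\varepsilon g)=f_b(y)+\varepsilon\kappa\geq F(u)+\varepsilon\kappa.
$$
This contradicts \eqref{eq:kappa}.

\emph{$V$ and $S$ are disjoint.} The two pairs defining these sets have the same sum. If both were tight at one point, their costs would be equal, and so $V=S$. But $u\in V\setminus S$.

\emph{$V$ and $P$ are disjoint.} Work near a point of $V\cap P$. There are active moves $g_b,g_c$ with patterns $[ab],[ac]$. By \eqref{eq:active}, $D_{ac}$ is constant along $g_b$ and $D_{ab}$ is constant along $g_c$. Moving along $g_c$ into $Z$ shows that $D_{ab}=0$ wherever $\mu_{ab}=\mu_{bc}=0$. If also $\mu_{ca}\geq0$, then $f_b=f_c$, so $D_{ac}=0$. Using the direction $g_b$, we get $D_{ac}=0$ wherever $\mu_{bc}=0$ and $\mu_{ca}\geq0$.

The move $bca\to acb$ is tight for $a$ and has pattern $[ab]+[ac]+[cb]$. Every nearby point with $\mu_{cb},\mu_{ca}>0$ is reached along it from a point with $\mu_{bc}=0$ and $\mu_{ca}\geq0$. So $f_a\leq f_c$ on an open set where $c$ is the Condorcet winner, contrary to (C2).
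\end{proof}

The symmetry of $d$ cannot be dropped from part (b).

\begin{eg}[three candidates and a quasimetric]\label{eg:three}
Let $m=3$. A \emph{lift} takes one candidate to the top of a ranking. Let $d(t,t')$ be the least number of lifts turning $t$ into $t'$. Write $p_a$ for the share of voters ranking $a$ first, put $M_a=\max(\mu_{ba},\mu_{ca})$, and define
$$
\varphi_a=\max\big\{0,\ M_a+\tfrac18,\ \tfrac14-p_a,\ M_a+\tfrac14-p_b,\ M_a+\tfrac14-p_c\big\}.
$$
Define $\varphi_b,\varphi_c$ symmetrically, and let $K_a,K_b,K_c$ be their zero sets in $\Delta$. Each $K_a$ is a polytope containing $\mathbf W_a$ on which $a$ is the Condorcet winner. So $K$ is neutral and admissible.

We check that $f_a=\varphi_a$ using Remark~\ref{rem:verify}. Lifting $a$ never raises $p_b$ or $p_c$, and lifting anyone else never lowers $\mu_{ba}$ or $\mu_{ca}$. So no lift lowers a term at a rate greater than one. It remains to find, wherever $\varphi_a>0$, an available lift that lowers every maximal term at rate one.

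Suppose that one of the last two terms is maximal, say the one with $p_b$. Then $p_b\leq\frac18$. The term with $p_c$ is not also maximal, since otherwise $p_b+p_c\leq\frac14$, whence $M_a\leq-\frac14$ and $\varphi_a=0$. If $x_{cba}>0$, lift $a$ in $cba$. If $x_{cba}=0$, then $\mu_{ba}+\frac14-p_b=-\frac14$, so $\mu_{ca}>\mu_{ba}$. Hence $x_{cab}>0$, and we lift $a$ in $cab$.

Suppose that neither of the last two terms is maximal. If some voter ranks $a$ last, lift $a$ there. If nobody does and $\mu_{ba}\neq\mu_{ca}$, lift $a$ in $bac$ or $cab$ according to which margin is larger. In the remaining case $M_a+\frac18=\frac12(\frac14-p_a)$. Then only $\frac14-p_a$ is maximal, and any lift of $a$ will do.

Finally, if $a$ is the Condorcet winner then $M_a<0<M_b$, so each term of $\varphi_a$ is strictly less than some term of $\varphi_b$. The same holds for $c$. Hence $\R(K,d^1)$ is Condorcet consistent.
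\end{eg}

\subsection{The role of the hypotheses}

\begin{eg}[four classical rules]\label{eg:four}
Theorem~\ref{thm:choice} sets Condorcet consistency against separation, convexity and a votewise distance. Each of the following rules gives up one of these four properties and keeps the other three. Here $d_K$ is the inversion metric.
\begin{itemize}
\item Borda's rule $\R(\mathbf W,d_K^1)$ is not Condorcet consistent.
\item The homogeneous form of Dodgson's rule uses $d_K^1$, with $K_a$ the polytope on which $a$ is a weak Condorcet winner. These sites are not separated.
\item The rule electing the top of a Kemeny ranking uses $d_K^1$, with $K_a$ the set of vertices ranking $a$ first. These sites are not convex.
\item Maximin is rationalized by $\mathbf W$ and the neutral norm
$$
\|v\|=\max\Big\{\max_{a\neq b}|\mu_{ab}(v)|,\ \frac{\|v\|_1}{2m-2}\Big\}.
$$
Indeed, every point of $\mathbf W_a$ is at distance at least $\frac12+\max_{b\neq a}\mu_{ba}(x)$ from $x$, and lifting $a$ in every vote attains this bound.
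\end{itemize}
The last example shows that the theorem depends on the transport structure of the distance. It is false for general norms.
\end{eg}

\section{Social welfare rules}\label{s:welfare}

\begin{defn}
A rule is \hl{margin-based} if it selects the same outcomes at any two rational points whose margin vectors are positive multiples of each other.

Given weights $w_{ab}=w_{ba}>0$, the \hl{weighted Kemeny rule} selects the rankings $r$ that maximize $\sum_{a\succ_r b}w_{ab}\mu_{ab}(x)$. Equal weights give \hl{Kemeny's rule}.
\end{defn}

Since electorates can be replicated, a rule on the simplex is margin-based exactly when it depends only on the net numbers of voters preferring one candidate to another.

Let $d_w(t,t')$ be the total weight of the pairs on which $t$ and $t'$ disagree. The weighted Kemeny rule equals $\R(\mathbf S,d_w^1)$, and it is margin-based and Condorcet consistent. We prove the converse.

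\begin{thm}\label{thm:welfare}
Let $m\geq3$, let $K$ be an admissible consensus whose outcomes are the rankings, and let $d$ be a finite quasimetric on $L(C)$. Suppose that $R=\R(K,d^1)$ is generically Condorcet consistent.
\begin{itemize}
\item[(a)] If $R$ is margin-based, it agrees with a weighted Kemeny rule at every rational point. If it is also neutral, that rule is Kemeny's.
\item[(b)] If the sets $K_r$ are polytopes, then, whether or not it is margin-based, $R$ agrees with a weighted Kemeny rule on a neighbourhood of some interior point of $\Delta$ lying in $Z$.
\end{itemize}
\end{thm}

For example, Slater's rule and ranked pairs are neutral, margin-based and Condorcet consistent, and differ from Kemeny's rule when $m\geq4$. So for $m\geq4$ neither has the form $\R(K,d^1)$ with $K$ admissible.

Assume the hypotheses of the theorem, and take $x$ and the sets $T_r$ from Proposition~\ref{prop:polar}. Every ranking is a weak Condorcet outcome at $x$.

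\begin{prop}\label{prop:acyclic}
No move in $T_r$ is against $r$. If $a$ is immediately above $b$ in $r$, then $a$ passes $b$ in some move of $T_r$.
\end{prop}

\begin{proof}
Write $a\rhd b$ if $a$ passes $b$ in some move of $T_r$. We show that $\rhd$ is acyclic.

Suppose that $a$ passes $b$ in $h\in T_r$ and $b$ passes $a$ in $k\in T_r$. One of these moves starts at $\tau$ and the other at $\bar\tau$. If they end at $t$ and $t'$, then $h+k$ has the same margins as $e_t+e_{t'}$. The pairs with positive margin form the partial order on which $t$ and $t'$ agree, and $a,b$ are incomparable in it.

This order has a linear extension $q$ with $a$ immediately above $b$: list first the candidates above $a$ or $b$, then $a,b$, then the rest. By Proposition~\ref{prop:transfer}, both $h$ and $k$ are tight for $q$ at $x$. This contradicts Proposition~\ref{prop:wall}, so there is no cycle of length two.

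Now take a shortest cycle, and let $b$ be its highest member in $\tau$. It contains $a\rhd b\rhd c$ with $a\neq c$.
\begin{itemize}
\item If $\tau$ orders these three as $bca$, then a move in which $a$ passes $b$ starts at $\tau$. In it, $a$ passes $c$ or $c$ passes $b$.
\item If $\tau$ orders them as $bac$, then a move in which $b$ passes $c$ starts at $\bar\tau$. In it, $a$ passes $c$ or $b$ passes $a$.
\end{itemize}
Each possibility gives a shorter cycle.

So $\rhd$ has a linear extension. No move in $T_r$ is against such an extension, so by Proposition~\ref{prop:polar}(ii) the only one is $r$. If two adjacent candidates of $r$ were unrelated by $\rhd$, swapping them would give a second extension.
\end{proof}

\begin{prop}\label{prop:span}
The margin vectors of the moves tight for $r$ at $x$ span $\reals^{\binom m2}$. If $r,q$ are neighbours across $(a,b)$, the span of the margin vectors of the moves tight for both contains the hyperplane $\mu_{ab}=0$.
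\end{prop}

\begin{proof}
Let $I(r)$ be the set of unordered pairs on which $r$ disagrees with $\tau$. Let $T^+(r)$ consist of the moves in $\bigcup_qT_q$ that start at $\tau$ and reverse only pairs in $I(r)$. Let $T^-(r)$ consist of those that start at $\bar\tau$ and reverse only pairs outside $I(r)$. None of these moves is against $r$, so all are tight for $r$ at $x$ by Proposition~\ref{prop:transfer}.

We show by induction on $|I(r)|$ that the margin vectors of $T^+(r)$ span the coordinate subspace indexed by $I(r)$. This is trivial for $r=\tau$. Otherwise some pair adjacent in $r$ lies in $I(r)$, and swapping it gives a ranking $r'$ with one fewer disagreement. The subset $T^+(r')$ of $T^+(r)$ spans the coordinates in $I(r')$. By Proposition~\ref{prop:acyclic}, some move of $T_r$ reverses the remaining pair and is not against $r$. That move lies in $T^+(r)$, which completes the induction.

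In the same way $T^-(r)$ spans the coordinates outside $I(r)$, proving the first assertion. For the second, we may assume that $I(r)$ is $I(q)$ with $\{a,b\}$ added. The moves in $T^+(q)\cup T^-(r)$ are then tight for both rankings, and they span all coordinates other than $\{a,b\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:welfare}]
We work near $x$, where Proposition~\ref{prop:persist} applies to every move that is tight at $x$. By (C1), all scores agree on $Z$ with one convex function $F$.

\smallskip
\emph{Step 1: choice of a base point.} For each $r$, choose moves $h_i$ tight for $r$ at $x$ whose margin vectors form a basis. Every $z$ near $x$ can be written uniquely as $\pi_r(z)+\sum_i c_i(z)h_i$ with $\pi_r(z)\in Z$, where $\pi_r$ and the $c_i$ are affine. Therefore
$$
f_r(z)=F(\pi_r(z))-\sum_i c_i(z)|h_i|.
$$
So all scores are differentiable at each point of $Z$ near $x$ at which $F$ is differentiable. Since $F$ is convex, such points are dense in $Z$ near $x$ \cite[Theorem 25.5]{Rock}.

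Fix a small $\varepsilon>0$. For neighbours $r,q$ across $(a,b)$, fix $h\in T_r$ in which $a$ passes $b$. Let $E_{rq}$ be the relatively closed set of points $z\in Z$ near $x$ with $D_{rq}(z-\varepsilon h)=0$. We claim that $E_{rq}$ has empty interior in $Z$.

Suppose it contains a neighbourhood $O$ of $z_0$ in $Z$. The function $D_{rq}$ vanishes on $Z$ and is monotone along $h$. So it vanishes at $z-\lambda h$ for all $z\in O$ and $0\leq\lambda\leq\varepsilon$. It is also constant along the moves tight for both $r$ and $q$. By Proposition~\ref{prop:span}, it therefore vanishes at all points near $z_0$ with $\mu_{ba}\geq0$. These include an open set on which $q$ is the Condorcet outcome, contrary to (C2).

We can thus choose $x'\in Z$ near $x$ that lies in none of the sets $E_{rq}$ and at which every score is differentiable. Let $g_r$ be the derivative of $f_r$ at $x'$.

\smallskip
\emph{Step 2: the derivatives are weighted Kemeny scores.} Let $r,q$ be neighbours across $(a,b)$. The directions from $x'$ in which both remain weak Condorcet outcomes span the hyperplane $\mu_{ab}=0$. So (C1) gives
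$$
g_q-g_r=\omega\,\mu_{ab}\qquad\text{with }\omega\geq0.
$$
If $\omega=0$, then $g_q(h)=g_r(h)=-|h|$ for the move $h$ fixed in Step 1. Convexity gives $f_q(x'-\varepsilon h)\geq F(x')+\varepsilon|h|$, and \eqref{eq:lip} gives equality. This is also the value of $f_r(x'-\varepsilon h)$, so $x'\in E_{rq}$, a contradiction. Hence $\omega>0$.

It follows that $g_r-g_\tau$ is a linear combination of the margins, which are linearly independent. The coefficient of $\mu_{ab}$ changes only when $a$ and $b$ are swapped. Two rankings that agree on $\{a,b\}$ are joined by adjacent swaps that never reverse this pair. So $\omega$ depends only on $\{a,b\}$, and we call it $w_{ab}$. Thus, for a linear function $g$ independent of $r$,
\begin{equation}\label{eq:kem}
g_r=g-\frac12\sum_{a\succ_r b}w_{ab}\mu_{ab}.
\end{equation}

If the sites are polytopes, each $f_r$ is convex and piecewise affine. Being differentiable at $x'$, it is affine near $x'$. Part (b) now follows from \eqref{eq:kem}.

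\smallskip
\emph{Step 3: from $x'$ to all elections.} Suppose $R$ is margin-based, and let $R_w$ be the weighted Kemeny rule just found. Let $y\in\Delta$ be rational and let $r\in R(y)$. For rational $z\in Z$ near $x'$ and small rational $\lambda>0$, the margins of $z+\lambda(y-u)$ are $\lambda$ times those of $y$. So $r$ has least score there. Letting $z\to x'$ and then $\lambda\to0$ shows that $r$ minimizes $g_r(y-u)$. By \eqref{eq:kem}, $R(y)\subseteq R_w(y)$.

Conversely, let $r\in R_w(y)$. For rational $0<\theta<1$, the ranking $r$ is the only outcome of $R_w$ at $(1-\theta)y+\theta e_r$. By the inclusion just proved, $R$ selects $r$ there. Letting $\theta\to0$ gives $r\in R(y)$.

Finally, suppose $R$ is neutral. Given distinct $a,b,c$, take three voters whose rankings begin with $abc$, $bca$ and $cab$ and agree otherwise. Every ranking contradicts at least one pair of this majority cycle. So $R_w$ selects those of the three votes that contradict a pair of least weight. By neutrality it selects all three, and $w_{ab}=w_{bc}=w_{ca}$. Hence all weights are equal.
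\end{proof}

Part (a) needs its hypothesis on margins, at least for three candidates.

\begin{eg}
Let $m=3$ and $d=d_w$. Let $K_r$ be the polytope on which every pair required by $r$ has margin at least $\frac1{12}$. Then
$$
f_r=\sum_{a\succ_r b}w_{ab}\max\big\{0,\tfrac1{12}-\mu_{ab}\big\}.
$$
By Remark~\ref{rem:verify}, it suffices to check that if some pair falls short of $\frac1{12}$, then some such pair can be improved by an available adjacent swap. Take $r=abc$. If $(a,b)$ falls short and $x_{bac}=x_{cba}=0$, then $(a,c)$ falls short too and $x_{bca}>0$. The pair $(b,c)$ is similar. If $(a,c)$ falls short and $x_{bca}=x_{cab}=0$, then $(a,b)$ falls short too and $x_{cba}>0$.

The rule is Condorcet consistent. In a majority cycle it contradicts a pair minimizing $w_{ab}(\mu_{ab}+\min\{\mu_{ab},\frac1{12}\})$. Take $(w_{ab},w_{bc},w_{ca})=(1,2,2)$. It contradicts $(a,b)$ when $(\mu_{ab},\mu_{bc},\mu_{ca})=(5,2,4)/24$, but $(b,c)$ when these margins are $(5,2,4)/60$. So it is not a weighted Kemeny rule.
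\end{eg}

\section{Discussion and future work}\label{s:future}

For admissible consensuses and $\ell^1$-votewise distances on the simplex, we have found the following.
\begin{itemize}
\item With four or more candidates, no choice of winner is Condorcet consistent, even generically.
\item With three candidates and neutral ingredients, Condorcet consistency is possible for a quasimetric but not for a metric.
\item The margin-based Condorcet consistent ranking rules are the weighted Kemeny rules.
\end{itemize}

Separation was recommended in \cite{HaWi} partly as a protection against ties. For the choice of a winner, Theorem~\ref{thm:choice} shows that in our setting its price is Condorcet's principle itself. Anyone who wants that principle must change the setting, for instance in one of the ways illustrated by Dodgson, Kemeny and maximin in Example~\ref{eg:four}.

Our proofs leave several cases open. They do not cover convex sites that fail to be locally nonconical, such as circular cones, because Proposition~\ref{prop:persist} relies on that property. They cover an $\ell^p$-votewise distance with $1<p<\infty$ only when the $p$th power of the underlying distance is again a quasimetric, since the rule is then $\ell^1$-votewise. We have also not treated rules that rank only the top $s$ candidates, for $1<s<m-1$.

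Two further questions seem worth pursuing. First, can the hypothesis on margins be removed from Theorem~\ref{thm:welfare}(a) when $m$ is large? Second, suppose each candidate's site may be a finite union of polytopes, with different candidates still separated. Kemeny's rule achieves Condorcet consistency with $(m-1)!$ pieces per candidate, and for $m\geq4$ one piece per candidate is too few. How many are needed?

\end{document}
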